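\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,stmaryrd}

\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\enc}[1]{\lceil #1\rceil}
\newcommand{\dec}[1]{\lfloor #1\rfloor}
\newcommand{\fun}{\Rightarrow}
\newcommand{\rel}{\Rrightarrow}
\newcommand{\pto}{\rightharpoonup}
\newcommand{\bool}{\mathsf{bool}}
\newcommand{\true}{\mathsf{true}}
\newcommand{\false}{\mathsf{false}}
\newcommand{\id}{\mathsf{id}}
\newcommand{\Env}{\mathsf{Env}}
\newcommand{\R}{\mathcal{R}}
\renewcommand{\labelenumi}{\textup{(\arabic{enumi})}}

\begin{document}

\title{Completeness of Simply Typed Transport\\ via Five Partial Galois Equivalences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Completeness of Simply Typed Transport}
\institute{}
\maketitle

\begin{abstract}
Transport tools relate two implementations of an interface by choosing equivalences on base types and lifting them with the function relator. For a higher-order interface, such a step may fail even though no program can tell the implementations apart. One may then try a chain of steps through intermediate implementations.

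We determine exactly what these chains can express when simple types are interpreted by full function spaces, assuming the axiom of choice. A type-indexed family of relations is a composite of transports if and only if it is \emph{prelogical}, that is, respected by every $\lambda$-term. Five partial Galois equivalences on partial equivalence relations always suffice, as do four arbitrary logical relations. Both numbers are optimal. Consequently, five transport steps witness every observational equivalence, for interfaces of any order, provided that the intermediate steps may change the representation of observable types such as the Booleans. This proviso is necessary: with the Booleans held fixed, chains of increasing length form a strict hierarchy, and some equivalent two-element implementations are joined by no chain at all.
\end{abstract}

\section{Introduction}\label{sec:intro}

A verified library often has to be moved from one representation of its data to another. In simple type theory, the usual method has three parts. One relates the two representations at base types, extends the relations to function types by the rule that related inputs give related outputs, and checks that each operation of the interface is related to its counterpart. All client programs then have related results~\cite{reynolds}. This method underlies Isabelle's Lifting and Transfer tools~\cite{lifting} and their generalisation to partial Galois connections and equivalences by Kappelmann~\cite{transport}. We ask whether it is complete: if no client can distinguish two implementations, can transport establish this?

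\paragraph{A Simple Example}
Take an abstract type $\alpha$ and an interface consisting of $\true,\false:\bool$ and one operation $F:(\alpha\fun\alpha)\fun\bool$. Both of the following implementations represent $\alpha$ by $\{0,1\}$ and use the standard Booleans:
\begin{equation}\label{eq:example}
F_A\,f:=\true,\qquad\qquad F_B\,f:=(f=\id).
\end{equation}
No constant produces a value of type $\alpha$. The only closed long normal forms of type $\bool$ are therefore $\true$, $\false$ and $F\,(\lambda x.\,x)$, so clients cannot distinguish $A$ from $B$. Yet any relation on $\alpha$, lifted to $\alpha\fun\alpha$, relates two constant functions. On these, $F_A$ and $F_B$ disagree. A single transport step is thus impossible.

The natural remedy is to pass through intermediate implementations. This can help because the function relator does not commute with relational composition. For the same reason, it is not evident what a chain of steps can achieve, or whether there is a length beyond which nothing is gained.

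\paragraph{State of the Art}
Kappelmann~\cite[Thms.~5 and~6]{transport} merges two consecutive equivalences into one when their middle relations commute. This does not describe chains in which they fail to commute. Mitchell~\cite{mitchell86,mitchell91} showed that one logical relation is enough for first-order interfaces. For interfaces of higher order, Honsell and Sannella~\cite{prelogical} obtained completeness by passing to \emph{prelogical relations}. These need not be determined by their base components, and are only required to be respected by all $\lambda$-terms. Honsell and Sannella also factor prelogical relations into logical relations between Henkin models, using intermediate models with adjoined indeterminates.

\paragraph{Limitations of These Results}
Both of the latter results give up something on which transport relies. A prelogical relation has to be supplied at every type. A Henkin model comes with its own choice of functions at every type, and its function relator quantifies over those functions only. A transport step, in contrast, is specified at base types alone and then has to cope with \emph{all} functions. The known factorisation therefore does not say what chains of transports can do. As we shall see, the distinction matters: the three logical relations used for Henkin models are not enough for full function spaces.

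\paragraph{Contributions and Outline}
We work with simple types, full function spaces, and the axiom of choice. By a \emph{transport} we mean the logical relation generated by partial Galois equivalences on partial equivalence relations (PERs). We prove the following.
\begin{enumerate}
\item The composites of transports are exactly the prelogical relations. Each is a composite of five transports, and also of four logical relations, at all types simultaneously (Theorem~\ref{thm:main}).
\item Two implementations of any simply typed interface are observationally equivalent if and only if they are joined by five transports whose \emph{composite} is contained in equality at observable types (Theorem~\ref{thm:complete}).
\item Neither number can be lowered, even for example~\eqref{eq:example} (Theorem~\ref{thm:length}).
\item The individual steps cannot be required to be equality, or even total in both directions, at observable types. If they are required to be equality there, no bound on the length of chains exists (Theorem~\ref{thm:fixed}).
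\end{enumerate}
Thus the equivalences of~\cite{transport} already suffice for completeness once they are composed, and their partiality is indispensable for this.

Section~\ref{sec:basics} fixes the definitions. Section~\ref{sec:graphs} recasts chains as layered graphs, and Section~\ref{sec:closure} proves the factorisation. Its applications and limits follow in Section~\ref{sec:applications}, and related and future work in Sections~\ref{sec:related} and~\ref{sec:conclusion}. The appendices contain the combinatorial constructions and the proofs of the lower bounds.

\section{Models, Relators, and Transports}\label{sec:basics}

\subsection{Logical and Prelogical Relations}

Fix a nonempty set of base types $b$. Types are given by $\sigma,\tau::=b\mid\sigma\fun\tau$. A \emph{model} $A$ assigns a nonempty set $A_b$ to each base type, and $A_{\sigma\fun\tau}$ is the set of all functions from $A_\sigma$ to $A_\tau$. Every model in this paper, including every intermediate one, is of this kind.

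There are countably infinitely many variables of each type. A \emph{context} $\Gamma$ is a finite set of variables, and $\Env_A(\Gamma)$ is the set of its environments in $A$. The value of a $\lambda$-term $\Gamma\vdash t:\sigma$ in an environment $\rho$ is written $\sem t\rho$.

A \emph{family} $\R$ from $A$ to $B$ consists of relations $\R_\sigma\subseteq A_\sigma\times B_\sigma$. Converses and composites are taken type by type. As in~\cite{transport}, relations compose from left to right: $(S\circ T)\,x\,z$ means that $S\,x\,y$ and $T\,y\,z$ for some $y$. The \emph{function relator} is
\[
(S\rel T)\,f\,g\ :=\ \forall x\,y.\ S\,x\,y\longrightarrow T\,(f\,x)\,(g\,y).
\]

\begin{definition}
A family $\R$ is \emph{logical} if $\R_{\sigma\fun\tau}=(\R_\sigma\rel\R_\tau)$ for all $\sigma,\tau$. It is \emph{prelogical} if $\R_\sigma\,(\sem t\rho)\,(\sem t\rho')$ for every constant-free term $\Gamma\vdash t:\sigma$ and all pointwise related $\rho\in\Env_A(\Gamma)$ and $\rho'\in\Env_B(\Gamma)$.
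\end{definition}

The second notion is that of~\cite{prelogical}, in its formulation by the Basic Lemma. Logical relations are prelogical, by induction on terms. Prelogical relations are closed under converse. They are also closed under composition, as one sees by choosing an intermediate environment.

\subsection{Partial Galois Equivalences}

We recall the notions of~\cite{transport}. Let $L$ and $R$ be relations on nonempty sets $X$ and $Y$. Monotone maps $l:X\to Y$ and $r:Y\to X$ form a \emph{partial Galois connection} if
\[
L\,x\,(r\,y)\longleftrightarrow R\,(l\,x)\,y
\]
for all $x$ in the domain of $L$ and $y$ in the codomain of $R$. They form a \emph{partial Galois equivalence} if $r,l$ also form a partial Galois connection from $R$ to $L$. The \emph{Galois relator} relates $x$ to $y$ if $y$ is in the codomain of $R$ and $L\,x\,(r\,y)$.

If $L$ and $R$ are PERs, an equivalence amounts to a bijection between their classes, with $l$ and $r$ choosing representatives. The Galois relators of such equivalences are hence exactly the relations
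\begin{equation}\label{eq:valley}
p\circ q^{-1}\qquad\text{for partial surjections }p:X\pto Q\text{ and }q:Y\pto Q,
\end{equation}
where the set $Q$ may be empty.

\begin{definition}
A \emph{transport} is a logical relation whose base components have the form~\eqref{eq:valley}. A \emph{partial quotient} is a logical relation whose base components are partial surjections.
\end{definition}

By~\cite[Thms.~1 and~2]{transport}, the components of a transport at function types are the Galois relators of the lifted equivalences. The next lemma lets us pass from arbitrary logical relations to transports.

\begin{lemma}\label{lem:regroup}
A composite of $n\geq1$ logical relations is a composite of $n+1$ transports.
\end{lemma}
\begin{proof}
First, a partial quotient $p$ is a partial surjection at every type. Suppose this holds at $\sigma$ and $\tau$. If $p_{\sigma\fun\tau}\,f\,g$, then $g\,(p\,x)=p\,(f\,x)$ whenever $p\,x$ is defined, which determines $g$. Given $g$, we obtain such an $f$ by choosing a preimage of $g\,(p\,x)$ when $p\,x$ is defined and any value otherwise.

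Second, for partial quotients $p,q$, the family $p^{-1}\circ q$ is logical if they have the same source, and $p\circ q^{-1}$ is logical if they have the same target. Any composite of logical relations relates only functions that send related inputs to related outputs, so only the converse needs proof.

Suppose that $f,g$ send inputs related by $p^{-1}\circ q$ to outputs so related. For each $z$, choose $k\,z$ with $p\,(k\,z)=f\,(p\,z)$ if $p\,z$ is defined and $q\,(k\,z)=g\,(q\,z)$ if $q\,z$ is defined. This is possible by assumption if both are defined, and by surjectivity otherwise. Then $p\,k=f$ and $q\,k=g$.

Suppose instead that $f,g$ send inputs related by $p\circ q^{-1}$ to outputs so related. For each $z$, we have $p\,(f\,x)=q\,(g\,y)$ for all $x\in p^{-1}(z)$ and $y\in q^{-1}(z)$. Both sets are nonempty, so this common value depends only on $z$. Calling it $k\,z$, we get $p\,f=k=q\,g$.

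Now let $T$ be logical from $C$ to $D$. The model with base sets $T_b\sqcup C_b\sqcup D_b$ has a partial quotient $p$ onto $C$, given by the projection on $T_b$ and the identity on $C_b$. It has an analogous partial quotient $q$ onto $D$. The logical relations $T$ and $p^{-1}\circ q$ agree at base types, so they are equal. Hence
\[
T_1\circ\dots\circ T_n=p_1^{-1}\circ(q_1\circ p_2^{-1})\circ\dots\circ(q_{n-1}\circ p_n^{-1})\circ q_n,
\]
and the $n+1$ factors on the right are transports.\qed
\end{proof}

\section{Chains as Layered Graphs}\label{sec:graphs}

An \emph{$n$-graph} $X$ is an undirected graph whose vertices are divided into layers $X^0,\dots,X^n$, with edges only between consecutive layers. \emph{Homomorphisms} preserve layers and edges. We write $I$ for the path with one vertex in each layer. Every $n$-graph has exactly one homomorphism to $I$.

The product $X\times Y$ has layers $X^i\times Y^i$, with adjacency in both coordinates. The exponential $Y^X$ has as its $i$-th layer all functions $X^i\to Y^i$. Functions in consecutive layers are adjacent if they send adjacent vertices to adjacent vertices. Evaluation $Y^X\times X\to Y$ is a homomorphism, and currying turns a homomorphism $Z\times X\to Y$ into a homomorphism $Z\to Y^X$.

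Adjacency in $Y^X$ is just the function relator. A chain of $n$ logical relations is therefore the same as a choice of $n$-graphs $G_b$ with nonempty layers, extended to all types by
\begin{equation}\label{eq:chain}
G_{\sigma\fun\tau}:=G_\tau^{\,G_\sigma}.
\end{equation}
The composite of the chain relates $x\in G_\sigma^0$ to $y\in G_\sigma^n$ exactly if some homomorphism $I\to G_\sigma$ has ends $x$ and $y$.

This picture shows where the power of partial relations lies. A vertex of $G_b$ that lies on no copy of $I$ contributes nothing to the composite at $b$. It still constrains the composite at $b\fun b$, since a copy of $I$ in $G_{b\fun b}$ is an endomorphism of the whole of $G_b$. We will use such vertices to represent open terms.

From now on, \emph{graph} means $4$-graph. Layers $0$ and $4$ are \emph{outer}, and the others are \emph{inner}.

\section{Closure under Composition}\label{sec:closure}

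\begin{theorem}\label{thm:main}
Let $\R$ be a family between two models. The following are equivalent:
\begin{enumerate}
\item $\R$ is prelogical,
\item $\R$ is a composite of four logical relations,
\item $\R$ is a composite of five transports,
\item $\R$ is a composite of finitely many logical relations.
\end{enumerate}
\end{theorem}

Section~\ref{sec:basics} gives $(2)\Rightarrow(3)\Rightarrow(4)\Rightarrow(1)$. To prove $(1)\Rightarrow(2)$, we identify a property of graphs that can be achieved at base types, is inherited by exponentials, and forces the composite to be $\R$.

\subsection{Probes and Universal Graphs}

\paragraph{The Setup}
Fix a prelogical $\R$ from $A$ to $B$. For every pair in $\R_\sigma$, add a constant of type $\sigma$ that denotes its first component in $A$ and its second in $B$. We call terms over these constants \emph{$\R$-terms}. Replacing constants by variables and using that $\R$ is prelogical, we see that
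\begin{equation}\label{eq:closed}
\R_\sigma\text{ is the set of pairs denoted by closed $\R$-terms of type }\sigma.
\end{equation}
Put $\Env(\Gamma):=\Env_A(\Gamma)\sqcup\Env_B(\Gamma)$. For $\rho\in\Env(\Gamma)$, the value $\sem t\rho$ is computed in the model to which $\rho$ belongs.

In Appendix~\ref{app:probes} we construct, for each context $\Gamma$, a nonempty class of graphs called \emph{$\Gamma$-probes}. A $\Gamma$-probe has pairwise distinct \emph{ports} $e_\rho$, one for each $\rho\in\Env(\Gamma)$. The port lies in layer $0$ if $\rho$ belongs to $A$ and in layer $4$ otherwise. The only $\emptyset$-probe is $I$, with its two ends as ports. Homomorphisms between probes act by forgetting variables:

\begin{lemma}\label{lem:probes}
Let $P$ be a $\Gamma$-probe.
\begin{enumerate}
\item For every context $\Delta\supseteq\Gamma$, some $\Delta$-probe has a homomorphism to $P$.
\item If $h$ is a homomorphism from a $\Delta$-probe to $P$, then $\Gamma\subseteq\Delta$ and $h(e_\rho)=e_{\rho|\Gamma}$ for all $\rho\in\Env(\Delta)$.
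\end{enumerate}
\end{lemma}

\begin{definition}
A \emph{$\sigma$-valuation} $v$ on a graph $X$ consists of maps $X^0\to A_\sigma$ and $X^4\to B_\sigma$. It is \emph{admissible} if for every $\Gamma$, every $\Gamma$-probe $P$, and every homomorphism $h:P\to X$, there is an $\R$-term $\Gamma\vdash t:\sigma$ with
\[
v(h(e_\rho))=\sem t\rho\qquad\text{for all }\rho\in\Env(\Gamma).
\]
A graph $G$ with nonempty layers, $G^0=A_\sigma$ and $G^4=B_\sigma$ is \emph{universal for $\sigma$} if
\begin{enumerate}
\item the identity valuation on $G$ is admissible, and
\item every admissible $\sigma$-valuation on any graph $X$ extends to a homomorphism $X\to G$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:base}
Every base type has a universal graph.
\end{lemma}

The difficulty in this lemma is one of size. A universal graph has to receive homomorphisms from arbitrarily large graphs, including its own iterated exponentials. It must therefore identify many vertices, without letting any probe read off a non-definable result. Appendix~\ref{app:probes} shows how to do this.

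\subsection{Function Relator}

\begin{lemma}\label{lem:exp}
Assume that $G$ is universal for $\sigma$ and $H$ is universal for $\tau$. Then $H^G$ is universal for $\sigma\fun\tau$.
\end{lemma}
\begin{proof}
The layers of $H^G$ are nonempty, and its outer layers are $A_{\sigma\fun\tau}$ and $B_{\sigma\fun\tau}$.

\emph{Admissibility.} Let $h:P\to H^G$ be a homomorphism from a $\Gamma$-probe. Take a variable $x\notin\Gamma$ of type $\sigma$ and put $\Delta:=\Gamma\cup\{x\}$. Lemma~\ref{lem:probes} gives a $\Delta$-probe $Q$ and a homomorphism $\pi:Q\to P$ with $\pi(e_\rho)=e_{\rho|\Gamma}$.

Define a $\sigma$-valuation on $Q$ by $e_\rho\mapsto\rho(x)$, with arbitrary values on the other outer vertices. It is admissible: by Lemma~\ref{lem:probes}(2), the term $x$ serves for every homomorphism from a probe to $Q$. So it extends to a homomorphism $u:Q\to G$. Now $y\mapsto h(\pi(y))\,(u(y))$ is a homomorphism $Q\to H$. Hence there is an $\R$-term $\Delta\vdash t:\tau$ with
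\[
h(e_{\rho|\Gamma})\,(\rho(x))=\sem t\rho\qquad\text{for all }\rho\in\Env(\Delta).
\]
This says that $h(e_\rho)=\sem{\lambda x.\,t}\rho$ for all $\rho\in\Env(\Gamma)$.

\emph{Extension.} Let $v$ be an admissible $(\sigma\fun\tau)$-valuation on $X$. Give $X\times G$ the $\tau$-valuation $(z,y)\mapsto v(z)\,y$. A homomorphism from a $\Gamma$-probe to $X\times G$ has two components. These yield $\R$-terms $\Gamma\vdash s:\sigma\fun\tau$ and $\Gamma\vdash t:\sigma$, and $s\,t$ serves for the pair. The valuation is thus admissible and extends to a homomorphism $X\times G\to H$. Its curried form $X\to H^G$ extends $v$.\qed
\end{proof}

\subsection{The Factorisation}

\begin{proof}[of Theorem~\ref{thm:main}]
Choose a universal graph $G_b$ for each base type by Lemma~\ref{lem:base}. These graphs determine a chain of four logical relations from $A$ to $B$. By~\eqref{eq:chain} and Lemma~\ref{lem:exp}, $G_\sigma$ is universal for every $\sigma$.

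Suppose that the composite relates $x$ to $y$ at $\sigma$. Then $x,y$ are the ends of a homomorphism $I\to G_\sigma$. As $I$ is the $\emptyset$-probe, a closed $\R$-term denotes $(x,y)$, and~\eqref{eq:closed} gives $\R_\sigma\,x\,y$.

Conversely, suppose that $\R_\sigma\,x\,y$. The valuation that assigns $x$ and $y$ to the ends of $I$ is admissible, since the constant for $(x,y)$ serves for every probe. It extends to a homomorphism $I\to G_\sigma$, so the composite relates $x$ to $y$.\qed
\end{proof}

The more general connections of~\cite{transport} generate the same class.

\begin{corollary}
Assume a partial Galois connection at each base type, between relations that are preorders on their fields. Lift these connections to all types with the monotone function relator, as in~\cite{transport}. Then the family $T$ of Galois relators is a composite of five transports, and so is any finite composite of such families and their converses.
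\end{corollary}
\begin{proof}
The lifted relation $L_{\sigma\fun\tau}$ is $L_\sigma\rel L_\tau$ restricted to functions related to themselves, and likewise for $R$. These are again preorders on their fields. By the two lemmas on closure and similarity for the non-dependent relator in~\cite[App.~B.1]{transport}, $T_{\sigma\fun\tau}\,f\,g$ holds exactly if $L_{\sigma\fun\tau}\,f\,f$, $R_{\sigma\fun\tau}\,g\,g$ and $(T_\sigma\rel T_\tau)\,f\,g$.

Induction on terms shows that $L$ and $R$ are prelogical. For an abstraction, one applies the induction hypothesis to extensions of $(\rho,\rho')$, $(\rho,\rho)$ and $(\rho',\rho')$. If $\rho,\rho'$ are related by $T$, then $\rho$ is related to itself by $L$ and $\rho'$ to itself by $R$. A second induction therefore shows that $T$ is prelogical. Now apply Theorem~\ref{thm:main}.\qed
\end{proof}

\section{Applications and Limits}\label{sec:applications}

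\subsection{Representation Independence}

\paragraph{The Setup}
An \emph{interface} is a set of typed constants, together with a set of \emph{observable} base types. An \emph{implementation} is a model with a value for each constant. Let $A$ and $B$ be implementations with the same sets at observable types. They are \emph{observationally equivalent} if every closed term of an observable type has the same value in both.

A \emph{chain} of length $n$ joining them consists of implementations $A=C_0,\dots,C_n=B$ and logical relations $T_i$ from $C_{i-1}$ to $C_i$, each relating the two values of every constant. It is a \emph{certificate} if $T_1\circ\dots\circ T_n$ is contained in equality at each observable type. Checking a certificate involves only base relations, the function relator, and the constants of the interface.

\begin{theorem}\label{thm:complete}
For implementations $A,B$ of any interface, with the same sets at observable types, the following are equivalent:
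\begin{enumerate}
\item $A$ and $B$ are observationally equivalent,
\item they have a certificate of length four,
\item they have a certificate consisting of five transports.
\end{enumerate}
\end{theorem}
\begin{proof}
In a chain, each $T_i$ relates the two values of every closed term. So (2) and (3) each imply (1).

Assume (1), and let $\R_\sigma$ consist of the pairs denoted in $A$ and $B$ by closed terms of type $\sigma$. By substitution, $\R$ is prelogical, and by assumption it is contained in equality at observable types. Factor $\R$ in either of the two ways given by Theorem~\ref{thm:main}. The two values of a constant are related by $\R$, so they are linked by intermediate elements. Use these elements to interpret the constant in the intermediate models.\qed
\end{proof}

\begin{example}[Transfer of theorems]
Take two standard structures for a signature of higher-order logic. Add the connectives, and equality and quantifiers at all types, to the interface, and let $\bool$ be observable. The closed terms of type $\bool$ are the sentences. Hence the structures satisfy the same sentences of higher-order logic if and only if they have a certificate of five transports. The intermediate models need not interpret $\bool$ or the logical constants in the standard way.
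\end{example}

\begin{example}[Datatypes]
Each ground instance of a (co)datatype may be regarded as a base type, with its constructors and (co)recursors among the constants. Theorem~\ref{thm:complete} then covers clients that use these types. As with $\bool$, the intermediate models are free to represent them differently.
\end{example}

\begin{remark}\label{rem:size}
For a finite interface over finitely many base types, the intermediate base sets of a certificate can be chosen to fit into a finitely iterated power set of the union of $\mathbb N$ and the given base sets (Appendix~\ref{app:size}). In Theorem~\ref{thm:main}, they cannot always be finite, even if $A=B$ has a single finite base set. Indeed, the pairs $(x,x)$ with $x$ $\lambda$-definable form a prelogical relation. A factorisation through finite models would make this relation decidable, and for a suitable finite base set it is not~\cite{loader}.
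\end{remark}

\subsection{Lower Bounds}

The implementations in~\eqref{eq:example} show that Theorems~\ref{thm:main} and~\ref{thm:complete} are sharp. The proofs are in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:length}
The observationally equivalent implementations $A,B$ in~\eqref{eq:example} have no certificate of length at most three, and none consisting of at most four transports. In particular, neither number in Theorem~\ref{thm:main} can be lowered.
\end{theorem}

One might prefer certificates in which every step leaves the Booleans alone. Call a chain \emph{strict} if each of its relations is equality at $\bool$.

\begin{theorem}\label{thm:fixed}
Let $A,B$ be as in~\eqref{eq:example}.
\begin{enumerate}
\item For every $n\geq1$, some finite implementation is joined to $A$ by a strict chain of $n$ transports, but by no shorter strict chain of logical relations.
\item No strict chain joins $A$ and $B$.
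\item Every certificate for $A$ and $B$ contains a relation that, at $\bool$, fails to be left-total or fails to be right-total.
\end{enumerate}
\end{theorem}

\section{Related Work}\label{sec:related}

\paragraph{Transport in Proof Assistants}
Our starting point is the composition problem in Kappelmann's framework~\cite{transport}, which extends that of Huffman and Kun\v{c}ar~\cite{lifting}. These frameworks also synthesise the counterpart of a term by applying a transport function. Our results concern the relations that justify the transfer of programs and theorems. In a certificate, the value of a constant is related to its predecessor but need not be the image of that predecessor under a transport function. Frameworks for dependent type theory include univalent parametricity~\cite{univalent} and Trocq~\cite{trocq}. We do not treat dependent types.

\paragraph{Logical Relations}
The closest result is the factorisation of Honsell and Sannella~\cite{prelogical} discussed in Section~\ref{sec:intro}. The characterisation of observational equivalence by a prelogical relation, which is the first step in our proof of Theorem~\ref{thm:complete}, is also theirs. Plotkin et al.~\cite{lax} give a categorical account in terms of lax logical relations, and Lei\ss~\cite{leiss} extends prelogical relations to second order. What Theorem~\ref{thm:main} adds is a factorisation through full models, together with its exact length.

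Plotkin~\cite{plotkin} and Jung and Tiuryn~\cite{jungtiuryn} characterise definability using Kripke relations. The fresh-variable argument in Lemma~\ref{lem:exp} follows Jung and Tiuryn, with probes in the role of their worlds. In our construction, however, the worlds are encoded in the base relations, and function types carry only the ordinary relator. Pitts~\cite{pitts} gives an operational example in which a higher-order interface defeats a single simulation relation. Theorem~\ref{thm:fixed} concerns the set-theoretic setting and excludes strict chains of every length.

\paragraph{Graph Homomorphisms}
Replacing coloured arcs by zigzag paths is a standard technique~\cite{hellnesetril,federvardi}. Lemma~\ref{lem:trees} adapts the power-set constructions behind tree duality~\cite{federvardi} and the right adjoints of Foniok and Tardif~\cite{fonioktardif} to sets of infinite labelled trees. To handle base sets of arbitrary size, we use the theorem of Vop\v{e}nka, Pultr and Hedrl\'{\i}n~\cite{rigid} on rigid relations.

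\section{Conclusion and Future Work}\label{sec:conclusion}

Over full models of simple type theory, closing transports under composition yields precisely the prelogical relations. The closure is reached after five steps and no earlier. Every observational equivalence is therefore witnessed by transport, as long as observable types may be represented differently along the way and related only partially.

\paragraph{Future work}
Our certificates are built from the relation they certify, so the proof gives no search procedure. It would be useful to find small certificates for common refinement patterns. It also remains to classify the interfaces for which strict chains are complete, and to decide whether a bounded factorisation exists for dependent types.

\appendix

\section{Probes and Universal Graphs}\label{app:probes}

This appendix proves Lemmas~\ref{lem:probes} and~\ref{lem:base}. A probe will consist of a tree of finite diameter with \emph{tags} attached, which record the environment belonging to each port. We control the tags and the trees separately and then combine the two results.

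\subsection{Encoding Coloured Digraphs}

A \emph{digraph} is a set of \emph{nodes} with one binary relation for each of six colours $\mathsf a,\mathsf b,\mathsf t,1,2,3$. A \emph{$c$-arc} is a pair in the relation of colour $c$, and arcs of different colours count as different. Homomorphisms preserve each relation, products are formed colour by colour, and connectedness ignores colours and directions.

There are sixteen sequences
\[
(1,2,i_1,2,i_2,2,i_3,2,i_4,2,3)\qquad\text{with }i_1,\dots,i_4\in\{1,3\}.
\]
Choose twelve distinct ones, named $s_{c,0}$ and $s_{c,1}$ for the six colours $c$. For a digraph $D$, define the graph $\enc D$ as follows.
\begin{itemize}
\item Each node $u$ is a vertex in layer $1$, with a new pendant neighbour $u^\circ$ in layer~$0$.
\item Each $c$-arc $a=(u,v)$ contributes a \emph{midpoint} $m_a$ in layer $3$, with a new pendant neighbour $a^\circ$ in layer $4$. It also contributes two paths of length ten with new interior vertices. One runs from $u$ to $m_a$ through the layers $s_{c,0}$, and the other from $v$ to $m_a$ through the layers $s_{c,1}$.
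\end{itemize}
A homomorphism $f:D\to D'$ induces a homomorphism $\enc f:\enc D\to\enc{D'}$.

Let $Z_c$ be the encoding of a single $c$-arc between two distinct nodes. It is a finite tree. For a graph $X$, let $\dec X$ be the digraph whose nodes are the vertices of $X^1$ with a neighbour in $X^0$. It has a $c$-arc $(z,z')$ if some homomorphism $Z_c\to X$ sends the source node to $z$ and the target node to $z'$. Every homomorphism $\enc D\to X$ restricts to a homomorphism $D\to\dec X$.

\begin{lemma}\label{lem:encoding}
Let $D,D'$ be digraphs and $X$ a graph.
\begin{enumerate}
\item Let $S$ be a subdigraph of $D$. If homomorphisms $f:D\to\dec X$ and $h:\enc S\to X$ agree on the nodes of $S$, then $h$ extends to a homomorphism $\enc D\to X$.
\item Every homomorphism $\enc D\to\enc{D'}$ has the form $\enc f$.
\item There is no homomorphism $I\to\enc D$.
\end{enumerate}
\end{lemma}
\begin{proof}
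(1) For a node $u$ outside $S$, send $u$ to $f(u)$ and $u^\circ$ to a neighbour of $f(u)$ in layer $0$. For a $c$-arc $a$ outside $S$, take a homomorphism $Z_c\to X$ witnessing its image under $f$, and use it on $m_a$, $a^\circ$ and the two paths.

(2) Nodes are the only vertices with a neighbour in layer $0$, and midpoints are the only ones with a neighbour in layer $4$. Both kinds are therefore preserved. Each inserted path is then sent to a walk of length ten from a node to a midpoint. Any walk from a node to a midpoint traverses a whole inserted path, so this walk is exactly one such path. Its sequence of layers determines both the colour of the arc and whether the path starts at its source or its target. Thus, if $m_a$ is sent to $m_{a'}$, then $a$ and $a'$ have the same colour, and the source and target of $a$ go to those of $a'$. The images of pendant vertices are forced.

(3) Such a homomorphism would put a node and a midpoint at distance two.\qed
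\end{proof}

\subsection{Tags}

Let $K$ be the set of pairs $(x,d)$, where $x$ is a variable, of type $\sigma$ say, and $d\in A_\sigma\sqcup B_\sigma\sqcup\{\bot\}$. By~\cite{rigid}, every set carries a binary relation whose only endomorphism is the identity. Fix such a relation on $K$.

For $k\in K$, let $M_k$ be the digraph on $K$ that has this relation in colour $1$, the full relation in colour $2$, a single loop at $k$ in colour $3$, and no other arcs. It is connected. A homomorphism $M_k\to M_j$ must be the identity, so it exists only if $k=j$.

A \emph{$k$-tag} is a connected digraph $W$ with a distinguished node $w$, such that $W$ has a homomorphism to $M_k$ but none to any $M_j$ with $j\neq k$. Tags use only the colours $1,2,3$, and $M_k$ with any distinguished node is a $k$-tag. If a $k$-tag maps homomorphically into a $j$-tag, then it maps to $M_j$, and so $k=j$.

Tags may be arbitrarily large. Nevertheless, a fixed set of labels suffices to detect them. Let $J_k$ be the disjoint union of all $M_j$ with $j\neq k$ and one further node $\top$ carrying loops of all colours. Let $\Theta$ be the set of families $(\theta_k)_{k\in K}$ of arbitrary maps $\theta_k:M_k\to J_k$.

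Given a digraph $D$, choose for each $k$ a homomorphism $g_k:D\times M_k\to J_k$ as follows. Send each connected component into some $M_j$ with $j\ne k$ if this is possible, and to $\top$ otherwise. We call any resulting map
\[
\theta:D\to\Theta,\qquad\theta(z)_k(m):=g_k(z,m),
\]
an \emph{exact labelling} of $D$. A pair of labels is \emph{$c$-realised} if it labels the source and target of a $c$-arc in some exactly labelled digraph.

\begin{lemma}\label{lem:tags}
Assume that
\begin{enumerate}
\item $(W,w)$ is a $k$-tag,
\item $\varphi:W\to\Theta$ sends every $c$-arc to a $c$-realised pair, for each $c$, and
\item $\theta$ is an exact labelling of a digraph $D$, and $\theta(z)=\varphi(w)$.
\end{enumerate}
Then there are a $k$-tag $(W',w')$ and a homomorphism $W'\to D$ sending $w'$ to $z$.
\end{lemma}
\begin{proof}
Take a homomorphism $\mu:W\to M_k$ and put $\psi(u):=\varphi(u)_k(\mu(u))$. We claim that $\psi:W\to J_k$ is a homomorphism. Given a $c$-arc $(u,v)$, take a $c$-arc $(u',v')$ with labels $\varphi(u),\varphi(v)$ in an exactly labelled digraph $D'$. There is a $c$-arc from $(u',\mu(u))$ to $(v',\mu(v))$ in $D'\times M_k$. The map $g_k$ of $D'$ sends it to $(\psi(u),\psi(v))$, which proves the claim.

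Since $W$ is connected and maps to no $M_j$ with $j\neq k$, the map $\psi$ is constantly $\top$. In particular, $\theta(z)_k(\mu(w))=\top$. Let $W'$ be the component of $w':=(z,\mu(w))$ in $D\times M_k$. By exactness, it maps to no $M_j$ with $j\neq k$. It projects to $M_k$, so it is a $k$-tag. Its projection to $D$ is the required homomorphism.\qed
\end{proof}

\subsection{Construction of the Probes}

For $\rho\in\Env(\Gamma)$, put
\[
K(\rho):=\{(x,d)\in K\mid x\notin\Gamma\text{ or }d=\rho(x)\}.
\]
If $\rho\in\Env(\Delta)$ and $\rho'\in\Env(\Gamma)$ belong to the same model, then
\begin{equation}\label{eq:restrict}
K(\rho)\subseteq K(\rho')\quad\text{if and only if}\quad\Gamma\subseteq\Delta\text{ and }\rho'=\rho|\Gamma.
\end{equation}
For the forward direction, consider $(x,\bot)$ for $x\notin\Delta$ and $(x,\rho(x))$ for $x\in\Delta$. The converse is immediate.

Let $\Gamma\neq\emptyset$. The \emph{skeleton} $S_\Gamma$ is the following digraph. It has a root $r$, a node $n_\rho$ for each $\rho\in\Env(\Gamma)$, and a node $w_{\rho,k}$ for each such $\rho$ and each $k\in K(\rho)$. There is an arc $(r,n_\rho)$, coloured $\mathsf a$ if $\rho$ belongs to $A$ and $\mathsf b$ otherwise. There is also a $\mathsf t$-arc from $n_\rho$ to each $w_{\rho,k}$.

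A \emph{$\Gamma$-frame} is obtained from $S_\Gamma$ by attaching at every $w_{\rho,k}$ some $k$-tag $W_{\rho,k}$ with distinguished node $w_{\rho,k}$. The tags are pairwise disjoint and meet the skeleton only in these nodes. A \emph{$\Gamma$-probe} is the encoding of a $\Gamma$-frame. Its ports are
\[
e_\rho:=n_\rho^\circ\quad\text{for }\rho\in\Env_A(\Gamma),\qquad
e_\rho:=(r,n_\rho)^\circ\quad\text{for }\rho\in\Env_B(\Gamma).
\]
All ports lie in $\enc{S_\Gamma}$. Probes exist because each $M_k$ is a $k$-tag. Recall that the only $\emptyset$-probe is $I$.

\begin{proof}[of Lemma~\ref{lem:probes}]
If $\Gamma=\emptyset$, both claims follow from the fact that every graph has exactly one homomorphism to $I$. So let $\Gamma\neq\emptyset$.

(1) By~\eqref{eq:restrict}, we can build a $\Delta$-frame whose tag at $w_{\rho,k}$ is a copy of the tag $W_{\rho|\Gamma,k}$ in the frame of $P$. Send root to root, $n_\rho$ to $n_{\rho|\Gamma}$, and each copy to its original. Encoding this homomorphism proves the claim.

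(2) By Lemma~\ref{lem:encoding}, we have $\Delta\neq\emptyset$ and $h=\enc f$ for a homomorphism $f$ of frames. Let $\rho\in\Env(\Delta)$. Such environments exist because all types are nonempty. The arc $(r,n_\rho)$ is sent to an arc $(r,n_{\rho'})$, with $\rho'$ in the same model as $\rho$. For $k\in K(\rho)$, the node $w_{\rho,k}$ is sent to some $w_{\rho',j}$ with $j\in K(\rho')$. The tag $W_{\rho,k}$ is connected in the colours $1,2,3$, so it is sent into $W_{\rho',j}$, and hence $k=j$. Thus $K(\rho)\subseteq K(\rho')$. By~\eqref{eq:restrict}, $\Gamma\subseteq\Delta$ and $\rho'=\rho|\Gamma$, so that $h(e_\rho)=e_{\rho|\Gamma}$.\qed
\end{proof}

\subsection{Trees}

Fix sets $\Lambda^0,\dots,\Lambda^4$. A \emph{labelled graph} is a graph $X$ with maps $\ell:X^i\to\Lambda^i$. A \emph{test tree} is a graph that is a tree of finite diameter, has an inner vertex, and in which every outer vertex has degree one. It may be infinite.

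\begin{lemma}\label{lem:trees}
Let $\mathcal T$ be a set of test trees and $\mathcal C$ a class of labelled graphs. There is a labelled graph $G$, whose outer layers are $\Lambda^0$ and $\Lambda^4$ labelled by the identity, such that
\begin{enumerate}
\item every $X\in\mathcal C$ has a label-preserving homomorphism to $G$, and
\item for every $S\in\mathcal T$ and homomorphism $h:S\to G$, there are $X\in\mathcal C$ and a homomorphism $h':S\to X$ with $\ell(h'(y))=\ell(h(y))$ for all vertices $y$.
\end{enumerate}
\end{lemma}
\begin{proof}
Root each $S\in\mathcal T$ at an inner vertex. Every vertex with a child is then inner. For a non-root vertex $y$ with parent $p$, let the \emph{branch} $S[y]$ consist of $p$, $y$ and the descendants of $y$. For a homomorphism $f$ into a labelled graph, write $\ell f$ for the labelling that it induces on its domain.

The \emph{profile} of an inner vertex $z$ of $X\in\mathcal C$ records its layer, its label, and all triples $(S,y,\ell f)$ such that $f:S[y]\to X$ is a homomorphism sending the parent of $y$ to $z$. The possible triples form a set, and hence so do the profiles.

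The inner vertices of $G$ are the profiles that occur in $\mathcal C$, with their recorded layers and labels. Let $q_X$ send an inner vertex of $X$ to its profile and an outer vertex to its label. The edges of $G$ are the images of edges under all the maps $q_X$. This gives (1).

For (2), let $h:S\to G$ be a homomorphism. We claim that, for each non-root vertex $y$ with parent $p$, the profile $h(p)$ contains the triple $(S,y,\ell h|_{S[y]})$. We argue by induction on the height of the subtree below $y$, which is finite. Choose $X\in\mathcal C$ and adjacent $z,z'$ in $X$ with $q_X(z)=h(p)$ and $q_X(z')=h(y)$. For each child $y'$ of $y$, the induction hypothesis gives a homomorphism $S[y']\to X$ that sends $y$ to $z'$ and induces the same labels as $h$. These branches meet only in $y$. Together with $p\mapsto z$ and $y\mapsto z'$, the homomorphisms combine to one on $S[y]$ that induces the same labels as $h$. This proves the claim, including the case in which $y$ has no children.

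Finally, the image of the root is the profile of a vertex $z$ in some $X\in\mathcal C$. By the claim, every branch at the root maps to $X$ with the right labels and with the root sent to $z$. The union of these maps is $h'$.\qed
\end{proof}

\subsection{Construction of Universal Graphs}

\begin{proof}[of Lemma~\ref{lem:base}]
Fix a base type $b$, and take the label sets
\[
\Lambda^0:=A_b,\qquad\Lambda^1:=\Theta\sqcup\{*\},\qquad\Lambda^2:=\Lambda^3:=\{*\},\qquad\Lambda^4:=B_b.
\]
Let $\mathcal C$ consist of all graphs $X$ labelled by an admissible $b$-valuation on the outer layers, by an exact labelling on the nodes of $\dec X$, and by $*$ elsewhere. Let $\mathcal T$ consist of $I$, $Z_1$, $Z_2$, $Z_3$ and all $\enc{S_\Gamma}$. These are test trees. Take $G$ from Lemma~\ref{lem:trees}.

Any admissible valuation on a graph can be completed to a labelling in $\mathcal C$, so it extends to a homomorphism into $G$. Any valuation on the edgeless graph with one vertex per layer is admissible, because no probe maps to that graph. Hence the layers of $G$ are nonempty.

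It remains to show that the identity valuation on $G$ is admissible. Let $h:P\to G$ be a homomorphism from a $\Gamma$-probe. It suffices to find some $X\in\mathcal C$, a possibly different $\Gamma$-probe $P'$, and a homomorphism $h':P'\to X$ such that
\begin{equation}\label{eq:lift}
\ell(h'(e_\rho))=h(e_\rho)\qquad\text{for all }\rho\in\Env(\Gamma).
\end{equation}
Admissibility in $X$ then supplies the required term. If $\Gamma=\emptyset$, we apply Lemma~\ref{lem:trees}(2) to $I$.

Otherwise, we apply it to the restriction of $h$ to $\enc{S_\Gamma}$. This gives $X\in\mathcal C$ and a homomorphism $h':\enc{S_\Gamma}\to X$ inducing the same labels as $h$. In particular, \eqref{eq:lift} holds. We still have to attach tags.

Consider a tag $W=W_{\rho,k}$ in the frame of $P$, with distinguished node $w$, and put $\varphi(u):=\ell(h(u))$ for its nodes $u$. Each $c$-arc $(u,v)$ of $W$ yields, through $h$, a homomorphism $Z_c\to G$. Applying Lemma~\ref{lem:trees}(2) to it gives a $c$-arc labelled $(\varphi(u),\varphi(v))$ in $\dec{X'}$, for some $X'\in\mathcal C$. This pair of labels therefore lies in $\Theta\times\Theta$ and is $c$-realised. Moreover, $h'(w)$ is a node of $\dec X$ with label $\varphi(w)$. Since every other node of $W$ lies on an arc, $\varphi$ takes all its values in $\Theta$. Lemma~\ref{lem:tags} now gives a $k$-tag $W'_{\rho,k}$ and a homomorphism $W'_{\rho,k}\to\dec X$ sending its distinguished node to $h'(w)$.

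Attach these new tags to $S_\Gamma$ to form a $\Gamma$-frame $D'$. Their homomorphisms, together with $h'$ on the nodes of $S_\Gamma$, form a homomorphism $D'\to\dec X$. By Lemma~\ref{lem:encoding}(1), $h'$ extends to the probe $P':=\enc{D'}$.\qed
\end{proof}

\subsection{Size of the Construction}\label{app:size}

For Remark~\ref{rem:size}, let $\mathbb T$ be a finite set of types that contains the base types and the types of the interface's constants, and that contains $\sigma$ and $\tau$ whenever it contains $\sigma\fun\tau$. Repeat the construction, allowing only variables with types in $\mathbb T$ in $K$ and in the contexts of probes. Lemma~\ref{lem:exp} still applies whenever $\sigma\in\mathbb T$. The composite thus equals $\R$ at all types in $\mathbb T$, which is all that Theorem~\ref{thm:complete} uses.

Let $\kappa$ be the least infinite cardinal bounding $|A_\sigma|$ and $|B_\sigma|$ for $\sigma\in\mathbb T$. Then $|K|\leq\kappa$ and $|\Theta|\leq2^\kappa$. There are at most $\kappa$ test trees in $\mathcal T$, each of size at most $\kappa$. So there are at most $2^\kappa$ triples and $2^{2^\kappa}$ profiles. The additional models of Lemma~\ref{lem:regroup} obey the same bound.

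\section{Lower Bounds}\label{app:lower}

\subsection{Length of Certificates}

\begin{lemma}\label{lem:fold}
Every $3$-graph $X$ has an endomorphism that is constant on $X^0$ and constant on $X^3$. Empty layers are allowed.
\end{lemma}
\begin{proof}
Suppose first that a path joins $X^0$ to $X^3$, and let $v_0,\dots,v_m$ be a shortest one. Then $m\geq3$ is odd, and the interior vertices alternate between layers $1$ and $2$. Let $d(z)\in\mathbb N\cup\{\infty\}$ be the distance from $z$ to $X^0$. When finite, it has the parity of the layer of $z$. Send $X^0$ to $v_0$ and $X^3$ to $v_m$, and put
\[
z\mapsto v_{\min(d(z),\,m-2)}\quad(z\in X^1),\qquad z\mapsto v_{\min(d(z),\,m-1)}\quad(z\in X^2).
\]
Neighbours of $X^0$ go to $v_1$. Neighbours of $X^3$ have $d(z)\geq m-1$ and go to $v_{m-1}$. Let $y\in X^1$ and $z\in X^2$ be adjacent. If $d(y)\leq m-2$, their images are the adjacent vertices $v_{d(y)}$ and $v_{d(z)}$. Otherwise their images are $v_{m-2}$ and $v_{m-1}$. So the map is an endomorphism.

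Suppose now that there is no such path. If $X^0\neq\emptyset$, the components meeting $X^0$ occupy layers $0,\dots,j$ for some $j\leq2$. A shortest path from layer $0$ to layer $j$ has exactly one vertex in each of these layers, and we map all these components onto it. Treat the components meeting $X^3$ symmetrically, and use the identity elsewhere.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:length}]
Shorter chains can be padded with identities, so consider a chain of exactly three logical relations or four transports joining $A$ and $B$. Let $X$ be its graph at $\alpha$. It suffices to find an endomorphism of $X$ that is constant on the first layer and on the last. The composite then relates two constant functions at $\alpha\fun\alpha$. Applying $F$ along the chain, it relates $\true$ to $\false$, so the chain is not a certificate.

For three logical relations, Lemma~\ref{lem:fold} provides the endomorphism. For four transports, write the $i$-th relation at $\alpha$ as $p_i\circ q_i^{-1}$, with partial surjections $p_i:X^{i-1}\pto Q_i$ and $q_i:X^i\pto Q_i$. Form the $3$-graph with layers $Q_1,\dots,Q_4$ in which $q_i(x)$ is adjacent to $p_{i+1}(x)$ whenever both are defined. Let $g$ be its endomorphism from Lemma~\ref{lem:fold}.

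For $x\in X^i$ with $1\leq i\leq3$, choose $f(x)\in X^i$ satisfying each of
\[
q_i(f(x))=g(q_i(x)),\qquad p_{i+1}(f(x))=g(p_{i+1}(x))
\]
whose right-hand side is defined. If both are defined, this is possible because $g$ preserves edges. Otherwise surjectivity suffices. On $X^0$, let $f$ be constant, with a value that $p_1$ sends to the constant value of $g$ on $Q_1$, or with any value if $Q_1=\emptyset$. Define $f$ on $X^4$ in the same way, using $q_4$. Then $p_i(x)=q_i(y)$ implies $p_i(f(x))=q_i(f(y))$, so $f$ is the required endomorphism.

Finally, a shorter factorisation in Theorem~\ref{thm:main} would give a shorter certificate by the proof of Theorem~\ref{thm:complete}.\qed
\end{proof}

\subsection{Fixed Observable Types}

Let $C$ implement the interface of~\eqref{eq:example} with the standard Booleans. Define sets $Y_n^C\subseteq C_\alpha$ and functions $s^C_{n,x}$, for $x\in C_\alpha$, by
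\begin{gather*}
Y_0^C:=C_\alpha,\qquad
s^C_{n,x}(z):=\begin{cases}x&\text{if }z\in Y_n^C,\\ z&\text{otherwise,}\end{cases}\\
Y_{n+1}^C:=\{x\in C_\alpha\mid F_C\,s^C_{n,x}\neq F_C\,\id\}.
\end{gather*}
If $Y_n^C$ is empty, so is $Y_{n+1}^C$. The \emph{rank} of $C$ is the least $n$ with $Y_n^C=\emptyset$, or $\infty$ if there is none.

\begin{lemma}\label{lem:rank}
Assume that $T$ is a logical relation from $C$ to $D$ that is equality at $\bool$ and relates $F_C$ to $F_D$. Then
\begin{enumerate}
\item if $T_\alpha\,x\,y$, then $x\in Y_n^C$ if and only if $y\in Y_n^D$, for every $n$, and
\item the ranks of $C$ and $D$ are both infinite, or are finite and differ by at most one.
\end{enumerate}
\end{lemma}
\begin{proof}
We prove (1) by induction on $n$, the case $n=0$ being trivial. If it holds for $n$ and $T_\alpha\,x\,y$, then $s^C_{n,x}$ is related to $s^D_{n,y}$. The identity functions are also related. Hence $F_C\,s^C_{n,x}=F_D\,s^D_{n,y}$ and $F_C\,\id=F_D\,\id$, which gives (1) for $n+1$.

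For (2), suppose that $Y_n^D=\emptyset$. By (1), $Y_n^C$ is disjoint from the domain of $T_\alpha$. So $s^C_{n,x}$ is related to $\id$ for every $x\in C_\alpha$, and $F_C\,s^C_{n,x}=F_D\,\id=F_C\,\id$. Thus $Y_{n+1}^C=\emptyset$. The same argument applies with $C$ and $D$ exchanged.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:fixed}]
Since $F_A$ is constant, $A$ has rank $1$.

(1) Put $C_0:=A$. Obtain $C_{n+1}$ by adding a new element $j_n$ to $(C_n)_\alpha$. If $f$ maps $(C_n)_\alpha$ into itself, let $F_{C_{n+1}}\,f$ be the value of $F_{C_n}$ on the restriction of $f$. Otherwise let it be $\false$. The inclusion at $\alpha$ and equality at $\bool$ generate a transport that relates the constants. So a strict chain of $n$ transports joins $A$ to $C_n$, and $F_{C_n}\,\id=\true$.

We show by induction that $Y_n^{C_n}\neq\emptyset$. This is clear for $n=0$. If $z\in Y_n^{C_n}$, then $z\in Y_n^{C_{n+1}}$ by Lemma~\ref{lem:rank}(1). The function $s^{C_{n+1}}_{n,j_n}$ therefore sends $z$ out of $(C_n)_\alpha$, and $F_{C_{n+1}}$ returns $\false$ on it. Hence $j_n\in Y_{n+1}^{C_{n+1}}$. So $C_n$ has rank at least $n+1$. By Lemma~\ref{lem:rank}(2), every strict chain joining it to $A$ has length at least $n$.

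(2) If $Y_n^B=\{0,1\}$, then each $s^B_{n,x}$ is constant and so differs from $\id$. Hence $Y_{n+1}^B=\{0,1\}$. Thus $B$ has infinite rank, and Lemma~\ref{lem:rank}(2) rules out a strict chain.

(3) Suppose that all relations of a certificate are left-total and right-total at $\bool$. In its graph at $\bool$, every vertex and every edge then lies on a copy of $I$. The two ends of any such copy are the same Boolean. If two copies pass through a vertex $z$, the left part of one and the right part of the other form a third copy, so they have the same ends. Call this Boolean $\varepsilon(z)$.

The map $\varepsilon$ takes equal values on adjacent vertices and is the identity on the first and last layers. In each intermediate implementation, replace the Booleans by the standard ones and $F$ by $f\mapsto\varepsilon(F\,f)$. With the relations at $\alpha$ unchanged, this gives a strict chain joining $A$ and $B$, contrary to (2).\qed
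\end{proof}

\end{document}
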